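# A Short Proof of Bayesian Consistency for a Nonparametric Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chae and Walker proved posterior consistency, in the Wasserstein metric, for Markov models whose transition density is the conditional density of a bivariate mixture. We give a short proof under the same assumptions. The likelihood is multiplied by an explicit product of weights, which has mean at most one near a given false parameter and grows exponentially under the truth. The only result needed from Markov chain theory is the strong law of large numbers. The same weights give consistency in the average $L_1$ metric, with no Doeblin condition and with a weaker requirement on the prior for the bandwidth.

*Keywords:* Kullback–Leibler support, mixing distribution, positive Harris chain, posterior consistency, Wasserstein metric.

## 1. Introduction

Proofs of posterior consistency usually follow Schwartz [14] in treating the numerator and denominator of Bayes' formula separately. For Markov data the denominator presents no new difficulty. The numerator does, because two transition densities may be far apart at some states and close at others. The purpose of this paper is to give an elementary bound on the numerator for the mixture model of Chae and Walker [6].

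In that model, a chain $\mathbf X=(X_n)_{n\ge0}$ has a transition density $f_P(y|x)$ indexed by a mixing distribution $P$. The main theorem of [6], Theorem 3.2 there, says that the posterior concentrates in Wasserstein neighborhoods of the true mixing distribution. Its proof uses the martingale method of Walker [17], which was developed for Markov models in [1, 10, 15]. The posterior is restricted to a small ball, and the resulting random predictive densities are shown to stay away from the truth in Hellinger distance. This requires a comparison of metrics and the convexity of Hellinger balls. A martingale strong law for the square roots of successive ratios of integrated likelihoods then turns the separation into exponential decay.

The closest related argument is that of van der Meulen and van Zanten [16] for diffusions. Following Tang and Ghosal [15], they cover the alternatives by finitely many sets, each separated from the truth on an interval of states. They too go on to use predictive densities and Hellinger affinities. Other approaches need further input. The tests of Birgé [5] require bounds on the transition probabilities, and the theorem of Douc, Olsson and Roueff [7] assumes that approximate maximum likelihood estimators are consistent. For i.i.d. data, consistency for a parameter can be deduced from weak consistency and a suitable form of identifiability; see [4].

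We keep the finite cover and the localization to an interval, and replace the rest of the numerator argument by one observation. Suppose that, from every state in an interval $J$, a move into a set $B$ has probability above $a$ under the truth and below $a$ under all $P\in U$. Give the move from $x$ to $y$ the weight

$$1+t\,1_J(x)\{1_B(y)-a\},$$

where $t>0$ is small. The product of the weights has mean at most one under each $P\in U$, whatever the mixing behavior of that chain. Under the truth it grows exponentially. The integrated likelihood ratio over $U$ must therefore decay exponentially. No predictive densities, Hellinger distances or martingale limit theorems are involved.

Products of this kind are the classical betting processes of Kelly [11]. See [18] for their statistical use, and [8] for connections with posterior consistency in the i.i.d. case. Our contribution is the short proof they give in the present model, together with a stronger form of the second consistency theorem of [6].

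Section 2 describes the model. Sections 3 and 4 state the results for the Wasserstein and average $L_1$ metrics, and Section 5 contains the proofs. No result of [6] is used.

We end with some notation. For densities $p$ and $q$, put $d_V(p,q)=\int|p-q|$ and $K(p,q)=\int p\log(p/q)$. The Wasserstein distance $d_W(P,Q)$ is the infimum of the mean of $\|\theta_1-\theta_2\|$ over couplings of $P$ and $Q$. For a transition density $f$, write $f(B|x)=\int_Bf(y|x)\,dy$. The $N(0,\sigma^2)$ density is $\phi_\sigma$.

## 2. Model and prior

The following model is that of [6], which extends [2]. Let $\Theta$ be a subset of a Euclidean space. For $\theta\in\Theta$, let $k_\theta(y,x)$ be a positive continuous density on $\mathbb R^2$, measurable in $\theta$, with marginal $k_\theta(x)=\int k_\theta(y,x)\,dy$. Let $\mathscr P$ be a set of Borel probability measures on $\Theta$ with the weak topology. When $\Theta$ is bounded, this is the topology of $d_W$. For $P\in\mathscr P$, define

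$$f_P(y,x)=\int k_\theta(y,x)\,dP(\theta),\qquad f_P(x)=\int f_P(y,x)\,dy,\qquad f_P(y|x)=\frac{f_P(y,x)}{f_P(x)}.$$

Let $\mathscr F$ denote the transition densities of positive Harris chains on $\mathbb R$. The data have transition density $f_0\in\mathscr F$ and an arbitrary initial distribution. The symbols $\mathbb P$ and $\mathbb E$, and all almost sure statements, refer to this chain. Its stationary density is denoted by $f_0(\cdot)$, in the version satisfying

$$f_0(y)=\int f_0(y|x)f_0(x)\,dx\quad\text{for all }y. \tag{2.1}$$

Given a prior $\Pi$ on $\mathscr P$, the posterior probability of a measurable set $A$ is $\Pi^n(A)=L_n(A)/I_n$, where

$$R_n(P)=\prod_{i=1}^n\frac{f_P(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},\qquad L_n(A)=\int_AR_n\,d\Pi,\qquad I_n=\int R_n\,d\Pi .$$

Let $\mu$ be the distribution with density $f_0(y,x)=f_0(y|x)f_0(x)$. Write $\mu(h)=\int h\,d\mu$ and $S_n(h)=\sum_{i=1}^nh(X_i,X_{i-1})$.

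The strong law for positive Harris chains [12, Theorem 17.1.7] states that, from any initial distribution, the time averages of a function integrable under the stationary law converge almost surely to its stationary mean. Applied to consecutive pairs, it gives

$$S_n(h)/n\to\mu(h)\quad\text{almost surely, for each $\mu$-integrable }h:\mathbb R^2\to\mathbb R. \tag{2.2}$$

To see that the chain of pairs is positive Harris, note first that $\mu$ is invariant for it. If $\mu(D)>0$, then for some $\delta>0$ the set $\{x:\int1_D(y,x)f_0(y|x)\,dy>\delta\}$ has positive stationary probability, so $\mathbf X$ visits it infinitely often. By the conditional Borel–Cantelli lemma, the pairs visit $D$ infinitely often.

## 3. Consistency in the Wasserstein metric

The three conditions below are those of [6].

**(M)** To each compact $\mathcal C\subset\mathbb R$ there correspond constants $\gamma_1,\gamma_2>0$ and a continuous integrable function $g\ge0$ such that $\gamma_1\le k_\theta(x)\le\gamma_2$ and

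$$|k_\theta(y,x)-k_\theta(y,x')|\le g(y)|x-x'|,\qquad |k_\theta(y,x)-k_{\theta'}(y,x)|\le g(y)\|\theta-\theta'\|$$

whenever $x,x'\in\mathcal C$, $y\in\mathbb R$ and $\theta,\theta'\in\Theta$.

**(I)** The only $P\in\mathscr P$ with $f_P(\cdot|\cdot)=f_{P_0}(\cdot|\cdot)$ is $P_0$.

**(K)** With $\kappa(P)=\int K\big(f_0(\cdot|x),f_P(\cdot|x)\big)f_0(x)\,dx$, we have $\Pi(\kappa<\epsilon)>0$ for all $\epsilon>0$.

***Theorem* 3.1** (Chae and Walker [6, Theorem 3.2])**.** Let $\Theta$ be bounded, let $\mathscr P$ be $d_W$-compact, and let the true transition density be $f_0=f_{P_0}\in\mathscr F$ with $P_0\in\mathscr P$. Under (**M**), (**I**) and (**K**), for every $\epsilon>0$,

$$\Pi^n\big(\{P\in\mathscr P:d_W(P,P_0)>\epsilon\}\big)\to0\quad\text{almost surely}.$$

The proof gives exponential convergence. Without (**I**), it shows that $\Pi^n(A)\to0$ for every closed set $A$ containing no $P$ with $f_P(\cdot|\cdot)=f_0(\cdot|\cdot)$. This is the form needed for the non-identifiable normal mixtures of [6, Section 3.2.2].

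## 4. Consistency in the average $L_1$ metric

When $f_0$ need not be a mixture, the error is measured by

$$d_{\rm avg}(f,f_0)=\int d_V\big(f(\cdot|x),f_0(\cdot|x)\big)f_0(x)\,dx.$$

Fix $M>0$, and let $\mathscr P$ consist of all probability measures on $[-M,M]^2$. The parameter is now $(P,\sigma)\in\mathscr P\times(0,M]$, and

$$f_{P,\sigma}(y,x)=\int\phi_\sigma(y-z_1)\phi_\sigma(x-z_2)\,dP(z).$$

The notation of Section 2 and condition (**K**) carry over with $(P,\sigma)$ in place of $P$.

***Theorem* 4.1.** Let $f_0\in\mathscr F$, and let $\Pi$ be any prior on $\mathscr P\times(0,M]$ satisfying (**K**). Suppose that $\Pi(\sigma\le\eta_n)\le e^{-cn}$ for all large $n$, where $c>0$, $\eta_n\downarrow0$ and $n\eta_n^3\to\infty$. Then, for every $\epsilon>0$,

$$\Pi^n\big(\{(P,\sigma):d_{\rm avg}(f_{P,\sigma},f_0)>\epsilon\}\big)\to0\quad\text{almost surely}.$$

This contains Theorem 4.1 of [6]. That theorem assumes Kullback–Leibler support for the joint density $f_0(\cdot,\cdot)$, which implies (**K**) by the chain rule. It also assumes $\exp(a\eta_n^{-2})=o(n)$ for all $a>0$, which implies $n\eta_n^3\to\infty$. Its other hypotheses are not needed here: a Dirichlet process prior independent of $\sigma$, compact support of $f_0(\cdot,\cdot)$, and a Doeblin condition.

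For example, the tail bound $\Pi(\sigma\le s)\le\exp(-s^{-b})$ for small $s$ suffices when $b>3$. The condition in [6] calls for a doubly exponential tail.

## 5. Proofs

We use the following consequence of Markov's inequality and the Borel–Cantelli lemma:

$$\text{if }Z_n\ge0\text{ and }\mathbb EZ_n\le1,\text{ then almost surely }Z_n\le n^2\text{ for all large }n. \tag{5.1}$$

### 5.1. Proofs for Section 3

The two lemmas below do not use the mixture form of $f_P$, so they also apply in Section 4. The first is the standard bound on the denominator; see [1, 14, 16].

***Lemma* 5.1.** Under (**K**), $e^{cn}I_n\to\infty$ almost surely for every $c>0$.

*Proof.* Suppose that $\kappa(P)<c$. The negative part of $\log\{f_0(y|x)/f_P(y|x)\}$ is at most $f_P(y|x)/f_0(y|x)$, so this logarithm is $\mu$-integrable with mean $\kappa(P)$. By (2.2), $e^{cn}R_n(P)\to\infty$ almost surely. By Fubini's theorem, almost surely this holds for $\Pi$-almost every $P$ in $\{\kappa<c\}$. That set has positive prior mass, so Fatou's lemma gives the claim. □

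***Lemma* 5.2.** Let $A$ be a measurable set of parameters and $t>0$. Suppose that a Borel function $\psi:\mathbb R^2\to[-1,1]$ satisfies

$$\mu(\psi)\ge2t,\qquad\int\psi(y,x)f_P(y|x)\,dy\le0\quad\text{for all }x\in\mathbb R,\ P\in A. \tag{5.2}$$

Then $h=\log(1+t\psi)$ satisfies $|h|\le1$, $\mu(h)\ge t^2$ and

$$\mathbb E\big[e^{S_n(h)}L_n(A)\big]\le\Pi(A).$$

*Proof.* Necessarily $t\le1/2$, so $|h|\le1$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\mu(h)\ge2t^2-t^2=t^2$. For $P\in A$, cancelling the factors $f_0$ gives

$$\mathbb E\big[e^{S_n(h)}R_n(P)\,\big|\,X_0=x_0\big]\le\int\prod_{i=1}^n\{1+t\psi(x_i,x_{i-1})\}f_P(x_i|x_{i-1})\,dx_n\cdots dx_1\le1,$$

because each successive integral is at most one by (5.2). Now integrate over $x_0$ and over $P\in A$. □

#### 5.1.1. Proof of Theorem 3.1

*Continuity.* Let $x$ and $x'$ lie in a compact set. Integrating the bounds in (**M**) against couplings of $P$ and $Q$ gives

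$$|f_P(y,x)-f_Q(y,x')|\le g(y)\{d_W(P,Q)+|x-x'|\}.$$

Integrate this in $y$, over a Borel set $B$ and over $\mathbb R$. Since $f_P(x)>0$, the ratio $f_P(B|x)$ is continuous in $(P,x)$. Each density $f_P(\cdot|x)$ is also continuous, by bounded convergence: for a fixed $\theta_0$, we have $k_\theta(y,x)\le k_{\theta_0}(y,x)+g(y)\operatorname{diam}\Theta$, and the right side is locally bounded in $y$.

*A neighborhood of a false parameter.* Fix $Q\ne P_0$. By (**I**), the continuous densities $f_Q(\cdot|x_1)$ and $f_0(\cdot|x_1)$ differ for some $x_1$. Hence $f_Q(B|x_1)<a<f_0(B|x_1)$ for some Borel set $B$ and some $a\in(0,1)$. By continuity, there are an open set $U\ni Q$ and an open interval $J\ni x_1$ such that

$$f_P(B|x)<a<f_0(B|x)\qquad\text{for all }P\in U,\ x\in J.$$

Thus $\psi(y,x)=1_J(x)\{1_B(y)-a\}$ satisfies (5.2) with $A=U$ and

$$2t=\int_J\{f_0(B|x)-a\}f_0(x)\,dx.$$

Here $t>0$, because $f_0(\cdot)>0$ by (2.1) and the positivity of the kernels. By Lemma 5.2, (5.1) and (2.2), almost surely for all large $n$,

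$$L_n(U)\le n^2e^{-S_n(h)}\le n^2e^{-nt^2/2}.$$

Lemma 5.1 with $c=t^2/4$ then gives $\Pi^n(U)\le n^2e^{-nt^2/4}$ for all large $n$.

*Compactness.* Finitely many such sets $U$ cover the compact set $\{P:d_W(P,P_0)\ge\epsilon\}$. Its posterior probability therefore tends to zero almost surely. □

### 5.2. Proofs for Section 4

The number of sets in the cover now grows with $n$. We therefore need a uniform version of (2.2) and a count of the sets.

***Lemma* 5.3.** Let $f_0\in\mathscr F$. Let $H_n$ be nonrandom sets of at most $e^{o(n)}$ Borel functions from $\mathbb R^2$ to $[-1,1]$. Then $\max_{h\in H_n}|S_n(h)/n-\mu(h)|\to0$ almost surely.

*Proof.* Put $\bar f_n(y)=n^{-1}\sum_{i=1}^nf_0(y|X_{i-1})$. By (2.1), (2.2) and Fubini's theorem, almost surely $\bar f_n(y)\to f_0(y)$ for almost every $y$. Scheffé's lemma gives $d_V(\bar f_n,f_0(\cdot))\to0$.

For $h\in H_n$, let $u(x)=\int h(y,x)f_0(y|x)\,dy$, so that $|u|\le1$ and $\mu(h)=\int u(y)f_0(y)\,dy$. The variables

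$$D_i=\big\{h(X_i,X_{i-1})-u(X_{i-1})\big\}+\Big\{u(X_i)-\int u(y)f_0(y|X_{i-1})\,dy\Big\}$$

are martingale differences bounded by $4$. Their sum is $S_n(h)+u(X_n)-u(X_0)-n\int u\bar f_n$. Therefore

$$\Big|\frac{S_n(h)}n-\mu(h)\Big|\le\Big|\frac1n\sum_{i=1}^nD_i\Big|+\frac2n+d_V\big(\bar f_n,f_0(\cdot)\big).$$

Azuma's inequality [3] states that martingale differences bounded by $b$ satisfy $\mathbb P(|\sum_{i\le n}D_i|>ns)\le2e^{-ns^2/(2b^2)}$ for $s>0$. After a union bound over $H_n$, these probabilities remain summable in $n$. The Borel–Cantelli lemma completes the proof. □

The net of univariate mixtures in the next proof is of the kind used in [9].

***Lemma* 5.4.** Fix a compact interval $\mathcal C$ and $\delta\in(0,1)$. As $\eta\downarrow0$, the set $\mathscr P\times[\eta,M]$ can be partitioned into $\exp\{O(\eta^{-3})\}$ measurable cells such that any two transition densities $f,f'$ from one cell satisfy

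$$\sup_{x\in\mathcal C}d_V\big(f(\cdot|x),f'(\cdot|x)\big)\le\delta.$$

*Proof.* Put $\gamma=\delta/10$. We have

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-z_1)r_x(z)\,dP(z),\qquad r_x(z)=\frac{\phi_\sigma(x-z_2)}{f_{P,\sigma}(x)},$$

where $\int r_x\,dP=1$. Differentiation gives $\partial_xr_x(z)=\sigma^{-2}(z_2-m_x)r_x(z)$, with $m_x=\int z_2r_x\,dP\in[-M,M]$. Hence, for $\sigma\ge\eta$,

$$d_V\big(f_{P,\sigma}(\cdot|x),f_{P,\sigma}(\cdot|x')\big)\le2M\eta^{-2}|x-x'|. \tag{5.3}$$

Each $f_{P,\sigma}(\cdot|x)$ is a mixture of the densities $\phi_\sigma(\cdot-s)$ with $|s|\le M$. Their derivatives in $s$ and in $\sigma$ have $L_1$ norms at most $1/\eta$ and $2/\eta$. Rounding $s\in[-M,M]$ and $\sigma\in[\eta,M]$ to grids of mesh at most $\gamma\eta$ thus changes the mixture by at most $3\gamma$ in $d_V$. The rounded mixture has $k=O(1/\eta)$ weights. By comparison of volumes, the simplex of weights has an $\ell_1$ net of radius $\gamma$ and size at most $(3/\gamma)^k$. So there is a list of $\exp\{O(1/\eta)\}$ densities such that every $f_{P,\sigma}(\cdot|x)$ is within $4\gamma$ of one of them.

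Choose $O(\eta^{-2})$ points such that every point of $\mathcal C$ is within $\gamma\eta^2/(2M)$ of one of them. At each chosen point $x$, record the first density in the list that is within $4\gamma$ of $f_{P,\sigma}(\cdot|x)$. Group together the parameters with the same record. This gives $\exp\{O(\eta^{-3})\}$ measurable cells. Two members of a cell are within $8\gamma$ at the chosen points, and by (5.3) they are within $10\gamma$ throughout $\mathcal C$. □

#### 5.2.1. Proof of Theorem 4.1

We may take $\epsilon<1$. Put $\delta=\epsilon/8$, and choose a compact interval $\mathcal C$ of stationary probability at least $1-\delta$. Lemma 5.4 partitions

$$A_n=\{(P,\sigma):\sigma>\eta_n,\ d_{\rm avg}(f_{P,\sigma},f_0)>\epsilon\}$$

into at most $e^{o(n)}$ nonempty cells $A_{n,j}$.

Pick a transition density $f$ from $A_{n,j}$. Using the Scheffé sets [13] $B_x=\{y:f_0(y|x)>f(y|x)\}$, define

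$$a(x)=\min\{1,f(B_x|x)+\delta\},\qquad\psi(y,x)=1_{\mathcal C}(x)\{1_{B_x}(y)-a(x)\}.$$

For $x\in\mathcal C$, every member of the cell gives $B_x$ conditional probability at most $a(x)$. Also $f_0(B_x|x)-f(B_x|x)=\frac12d_V(f(\cdot|x),f_0(\cdot|x))\le1$, so

$$\mu(\psi)\ge\tfrac12d_{\rm avg}(f,f_0)-2\delta\ge2\delta.$$

Thus (5.2) holds on $A_{n,j}$ with $t=\delta$. Let $h_{n,j}$ be the function given by Lemma 5.2.

The cells are disjoint, so $\sum_je^{S_n(h_{n,j})}L_n(A_{n,j})$ has mean at most one. By Lemma 5.3, almost surely $S_n(h_{n,j})\ge n\delta^2/2$ for all $j$ once $n$ is large. It follows from (5.1) that eventually

$$L_n(A_n)\le n^2e^{-n\delta^2/2}.$$

Finally, $\mathbb ER_n\le1$ gives $\mathbb EL_n(\{\sigma\le\eta_n\})\le e^{-cn}$ for large $n$. By (5.1) again, eventually $L_n(\{\sigma\le\eta_n\})\le n^2e^{-cn}$. Divide both bounds by $I_n$ and apply Lemma 5.1. □
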